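# FINDING THE SPECIALISTS: THE COMPARISON COMPLEXITY OF REWARD DICTIONARY EXTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dictionary of $K$ shared reward factors is identified when the population contains a specialist for each factor. The specialists are not labeled, however, and existing extraction methods find them by first estimating every user's reward. We ask how many comparisons the search really requires. Consider $N$ users with arbitrary compositions and unknown scales, and rewards that are linear in $d$ known features. The learner chooses feature contrasts, must keep their unknown factor contrasts bounded, and is given one comparison on which all factors agree. At a fixed noise level, extracting the dictionary to error $\nu$ takes

$$\widetilde\Theta\big((N+K^2)/\nu^2+Kd\big)$$

comparisons. An additional user therefore costs only polylogarithmically many questions at constant accuracy, even when compositions are dense. Correlation among the factors enters only through the logarithm of a condition number. For large populations and small $\nu$, the complexity is $\Theta(N\log K/\nu^2)$. Every protocol that interviews users separately needs $\Omega(Nd)$ comparisons. Our algorithm uses its current candidates for specialists to design a short questionnaire for everyone, and each questionnaire halves the number of missing specialists. The result also gives a finite sample guarantee for extraction followed by sparse elicitation.

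## 1 INTRODUCTION

Factor reward models describe a population through a shared dictionary and a few weights per user (Bose et al., 2025; Shenfeld et al., 2025). Anonymous (2026) shows that the dictionary is identified when every factor has an anchor, or specialist, who cares about that factor alone. With the dictionary in hand, their algorithm CS-Elicit finds an $s$-sparse newcomer's support in $O(s\log K)$ group tests.

The two halves of that pipeline have very different costs. A newcomer answers a few questions, while extraction fits a complete reward for each of the $N$ users and then keeps $K$ of them. In the reported language experiments with known factors, a user in the fitting population supplies 4,096 comparisons. Most of this effort goes to users who turn out not to be specialists.

We ask whether the specialists can be found without learning what everyone else wants. The problem looks circular. A group test for specialization is written in factor coordinates, and those coordinates are defined by the specialists. Sampling users does not help, since a factor may matter to just one person. Short random questionnaires are also unreliable, since strongly correlated factors make specialists answer almost like mixtures.

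We show that the circle can be broken at polylogarithmic cost. Our algorithm keeps a list of at most $K$ candidates, without knowing which are correct. Starting from this list, it builds an ellipsoid that covers the population, and it draws a short questionnaire from the dual ellipsoid. If the list misses $D$ factors, each covering pass uses only $O(D)$ users besides the correct candidates. These users can obscure at most $D/2$ factors, and the questionnaire exposes all the others. The number of missing factors thus halves in every round.

**Contributions.** (i) We give a polynomial time algorithm that finds the specialists and extracts the dictionary from $\widetilde O((N+K^2)/\nu^2+Kd)$ noisy comparisons (Theorem 1). It tolerates impure anchors and does not need to know $K$. It assumes nothing about the compositions of the other users.

(ii) We prove that all three terms are necessary, and that the cost rises to $\Omega(Nd)$ if one user's answers cannot influence another user's questions (Theorem 2).

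(iii) We bound the error of the extracted dictionary uniformly over a response pool, which gives a guarantee for CS-Elicit after extraction from finite samples (Corollary 1). Anonymous (2026) leaves such a guarantee open for recorded comparisons. We obtain one for chosen comparisons.

## 2 RELATED WORK

**Personalized reward models.** We use the model of Anonymous (2026), whose extraction guarantees assume exact user rewards. Shenfeld et al. (2025) choose questions actively for a new user after the factors are trained. Ge et al. (2024) learn one linear utility from synthesized comparisons. Applying a single user method to every member of a population is subject to Theorem 2(ii). Ding et al. (2015) apply separability to comparisons in a different model, where the latent components are ranking distributions.

**Separable factorizations.** After normalization, extraction means finding the vertices of a simplex among $N$ points (Donoho & Stodden, 2003; Arora et al., 2012). Successive projection evaluates $K$ linear functionals at every point. The known noise tolerance of its preconditioned variants decreases with $K$ and with the smallest singular value (see Barbarino & Gillis, 2024). The random projection guarantee of Damle & Sun (2014) uses order $K\log K$ functionals per point in the best case, and more for flat simplices. The sublinear algorithm of Chen et al. (2019) assumes sampling access weighted by squared entries and has polynomial dependence on the condition number. To our knowledge, no earlier method finds all vertices from polylogarithmically many linear measurements per point, plus a nearly $N$-independent overhead, with only logarithmic dependence on conditioning.

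Our selection step is the robust loner rule of Arora et al. (2012). Preconditioning by an enclosing ellipsoid is due to Mizutani (2014) and Gillis & Vavasis (2015), and preconditioning by previously extracted vertices to Gillis & Ma (2015).

**Sketching and sequential testing.** Our covering pass adapts the leverage threshold rule of Woodruff & Yasuda (2022) and the determinant argument of Cohen et al. (2016). We also borrow a geometrically decreasing ridge (Kapralov et al., 2014), sketched leverage scores (Cohen et al., 2019), noisy bisection (Karp & Kleinberg, 2007), the Gaussian linear estimator (Plan et al., 2017), and median elimination (Even-Dar et al., 2006). The new ingredient is the halving argument of Proposition 1, which turns coarse ellipsoids into a guarantee for every factor.

## 3 EXTRACTION FROM CHOSEN COMPARISONS

Let $\phi:\mathcal T\to\mathbb R^d$ be a known feature map with mean zero and identity covariance under a reference distribution $\mu$. The factors are $f_k=\langle\theta_k,\phi\rangle$, where $\Theta=[\theta_1\cdots\theta_K]$ has unknown unit columns and $K\ge2$. Euclidean error in $\theta_k$ equals $L^2(\mu)$ error in $f_k$.

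User $i\in[N]$ has a scale $\beta_i>0$ and a composition $a_i$ in the simplex $\Delta_{K-1}$. Shown a pair with feature contrast $z=\phi(\tau)-\phi(\tau')$, the user prefers the first item with probability

$$\sigma\big(\beta_i\langle\Theta a_i,z\rangle\big),\qquad \sigma(t)=1/(1+e^{-t}).\tag{1}$$

Every question receives a fresh answer.

**Assumption 1** (Anchored population)**.** *The smallest singular value of $\Theta$ is at least $1/\kappa$, and $K\le d$. Every scale satisfies $\beta_i\ge\beta_-$. For each $k$, some user has $a_{ik}\ge1-\nu$.*

**Assumption 2** (Chosen, bounded contrasts)**.** *The learner may put any $z\in\mathbb R^d$ to any user. A contrast is* admissible *if $\|\Theta^\top z\|_\infty\le\gamma$. A run that uses an inadmissible contrast counts as a failure.*

The bound prevents the learner from removing noise by enlarging a contrast. It must be respected even though $\Theta$ is unknown.

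**Assumption 3** (One unanimous comparison)**.** *The learner is given a contrast $z_0$ with $\omega\gamma\le\langle\theta_k,z_0\rangle\le\gamma$ for all $k$, where $\omega\in(0,1]$. The values $\langle\theta_k,z_0\rangle$ are unknown.*

A good response paired with a corrupted one is the intended example.

The parameters $\kappa,\beta_-,\gamma,\omega,\nu$ are known. Constants $C,c>0$ depend only on $\omega$ and may change between occurrences. For a failure probability $\delta\le1/3$, set

$$b=\sigma(\omega\beta_-\gamma)-\tfrac12,\qquad\text{and fix any}\quad L\ge\log\frac{Nd\kappa}{\nu\delta}.$$

The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $L$.

### 3.1 The comparison complexity of extraction

**Theorem 1** (Extraction by questioning)**.** *There is $\nu_0=\nu_0(\omega)>0$ such that the following holds under Assumptions 1–3 for $\nu\le\nu_0$. With probability at least $1-\delta$, Algorithm 1 uses only admissible contrasts and returns exactly $K$ users $i_k$ and unit vectors $\hat\theta_k$. After relabeling, they have the following properties.*

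*(i)* Specialists. *For every $k$, $a_{i_kk}\ge1-C\nu$.*

*(ii)* Dictionary. *For every $k$, $\|\hat\theta_k-\theta_k\|\le C\nu$. If $\mathcal P$ is a pool of at most $e^L$ admissible contrasts of length at most $\gamma e^L$, fixed before the run, then also*

$$\max_{z\in\mathcal P}\|(\hat\Theta-\Theta)^\top z\|_\infty\le C\nu\gamma.$$

*(iii)* Cost. *The number of comparisons is at most*

$$\frac{C}{b^2}\left[\frac{N\log(K/\delta)+K^2L^3}{\nu^2}+(N+Kd)L^5\right].$$

With exact anchors, $\nu$ is a free accuracy parameter.

Call a protocol *isolated* if its questions to user $i$, and its decision to stop questioning $i$, depend only on shared randomness and that user's own answers. All answers may be pooled afterward. This class contains every fixed design and every method that actively learns each user separately.

**Theorem 2** (Lower bounds)**.** *Let $N,d\ge K\ge2$, $\omega=1/2$, $\kappa\ge3\sqrt K$, $\beta_-\gamma\le1$, and $\nu\le1/10$. Consider a protocol that knows $K$ and asks at most $Q$ questions. Suppose that on every exactly anchored instance satisfying Assumptions 1–3, with probability at least $2/3$, it uses only admissible contrasts and returns every factor to error $\nu$, up to relabeling.*

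*(i)* All protocols. *Then*

$$Q\ge\frac{c}{b^2}\left[\frac{N\log K+K^2}{\nu^2}+Kd\right].$$

*(ii)* Isolated protocols. *If the protocol is isolated, then also $Q\ge cNd/b^2$.*

The two theorems match up to powers of $L$. When $N\ge KdL^3$ and $\nu^2\le L^{-5}$, they match up to a constant at $\delta=1/3$, and the complexity is $\Theta(N\log K/(b\nu)^2)$. At constant accuracy and noise, coordinating the interviews replaces $Nd$ by $\widetilde O(N+Kd)$.

## 4 LOCATING THE SPECIALISTS OF A POPULATION

### 4.1 Measurements independent of scale

The unanimous comparison supplies a common unit. Define

$$v_k=\frac{\omega\gamma\,\theta_k}{\langle\theta_k,z_0\rangle},\qquad p_{ik}=\frac{a_{ik}\langle\theta_k,z_0\rangle}{\langle\Theta a_i,z_0\rangle},\qquad u_i=Vp_i=\frac{\omega\gamma\,\Theta a_i}{\langle\Theta a_i,z_0\rangle},$$

where $V=[v_1\cdots v_K]$. Then $p_i\in\Delta_{K-1}$ and $\omega\le\|v_k\|\le1$. The smallest singular value of $V$ is at least $\omega/\kappa$, and

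$$\omega(1-a_{ik})\le1-p_{ik}\le(1-a_{ik})/\omega.\tag{2}$$

Call $g\in\mathbb R^d$ *safe* if $\|V^\top g\|_\infty\le1$.

**Lemma 1** (Measurement)**.** *Let $g$ be safe and $\epsilon',\delta'\in(0,1/2]$. Using $C(b\epsilon')^{-2}\log(1/\delta')$ admissible comparisons with user $i$, one can measure $\langle u_i,g\rangle$ to error $\epsilon'$ with probability at least $1-\delta'$. For a given user, the law of the result depends on $g$ only through $\langle u_i,g\rangle$.*

For a positive definite matrix $M$, write $|u|_M=\|M^{-1/2}u\|$. This norm decreases as $M$ increases. We say that $M$ *covers at level $\ell$* if $\max_i|u_i|_M\le\ell$. Fix $\epsilon=10^{-8}$ and $\Lambda=C\sqrt L$. The algorithm uses three operations.

- A **reading** of user $i$ along $\xi\sim\mathcal N(0,I_d)$ measures $g=M^{-1/2}\xi/\Lambda$ with $\epsilon'=\epsilon/\Lambda$ and $\delta'=e^{-20L}$, and multiplies the result by $\Lambda$.
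- A **screen** returns the root mean square of $\lceil CL\rceil$ readings along fresh directions.
- An **interview** takes $m\ge CL$ readings $y_t$ along fresh directions $\xi_t$ and returns $\hat u=m^{-1}M^{1/2}\sum_t y_t\xi_t$.

**Lemma 2** (Screens and interviews)**.** *Let $M$ cover at level $42$. The following hold with high probability, as specified in Appendix A.*

*(a) A reading uses at most $CL^2/b^2$ comparisons, all admissible, and lies within $\epsilon$ of $\langle M^{-1/2}u_i,\xi\rangle$.*

*(b) A screen lies within $1$ of $|u_i|_M$.*

*(c) An interview returns $\hat u=\alpha u_i+M^{1/2}\zeta$, where $\zeta$ is a centered Gaussian vector conditionally on a $\sigma$-field $\mathcal G$ containing the past and $\alpha$. If $|u_i|_M\ge1/20$, then $\alpha\in[1/2,2]$ and $\operatorname{Cov}(\zeta\mid\mathcal G)\preceq(C/m)I$.*

### 4.2 Canvass and its guarantees

Fix $\rho=10^{-4}$. Given points $y_1,\dots,y_N$, call $i$ a *loner* if $y_i$ is at distance more than $3\epsilon$ from $\operatorname{conv}\{y_j:\|y_j-y_i\|>\rho\}$. The distance to the empty set is infinite.

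**Algorithm 1: Canvass**

Start with $J=\emptyset$. Repeat Steps 1–3 for $\lceil\log_2d\rceil+2$ rounds, then perform Steps 4–5.

1. **Cover.** Set $M\leftarrow I$ and perform $T=\lceil CL\rceil$ sweeps. A sweep sets $M^\circ\leftarrow M/4$ and $M\leftarrow M^\circ$. It then makes a first pass through $J$ with threshold $2$, and a second pass through $[N]$ with threshold $20$. Each visited user is screened under the current $M$. If the screen exceeds the threshold, interview the user under $M^\circ$ with $m=\lceil C(d+L)\rceil$, and set $M\leftarrow M+\hat u\hat u^\top$.
2. **Sketch.** Draw $n=\lceil CL\rceil$ directions $\xi_t$, common to all users. Let $y_i\in\mathbb R^n$ contain user $i$'s readings under $M$, divided by $\sqrt n$. Let $\Xi$ have rows $\xi_t^\top/\sqrt n$, and put $S=\Xi M^{-1/2}$.
3. **Select.** Replace $J$ by a maximal set of loners whose sketches are more than $2\rho$ apart.
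4. **Refine.** Write $J=\{j_1,j_2,\dots\}$ and assign each user to the nearest $y_{j_k}$. For each $k$, find $\hat h_k$ with $\|\hat h_k\|\le20$ and $|\langle\hat h_k,y_{j_l}\rangle-\mathbf 1_{k=l}|\le1/10$ for all $l$. Put $\hat g_k=S^\top\hat h_k/2$. By median elimination, find a user $i_k$ in group $k$ who maximizes $\langle u_i,\hat g_k\rangle$ to within $\nu$.
5. **Estimate.** Interview each $i_k$ under $M$ with $m=\lceil CKL/\nu^2\rceil$. Return $i_k$ and $\hat\theta_k=\hat u/\|\hat u\|$.

The computation consists of linear algebra and polynomially many convex quadratic programs. The value of $K$ is first used in Step 4, where it is read off as $|J|$.

Covering keeps the questionnaire admissible, but it need not keep it informative. If many interviewed users put a little weight on factor $k$, then $M$ can grow until that factor is invisible in the sketch. The next result controls how many factors are lost in this way. Call $k$ *missing* from $J$ if no $j\in J$ has $p_{jk}\ge49/50$.

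**Proposition 1** (Halving)**.** *Suppose a round starts with $|J|\le K$ and $D$ missing factors. With high probability, each of its sweeps makes at most $K+6D$ interviews, and the round ends with $|J|\le K$ and at most $D/2$ missing factors.*

A factor found in one round may be lost in the next. Only the number of missing factors is controlled. Before Step 4, all but $CKL^2$ users have answered at most $CL^5/b^2$ questions each.

### 4.3 Elicitation after extraction from finite samples

Anonymous (2026, Definition 2) assigns to a factor contrast $x$ and a group $G$ the margin

$$\vartheta(x;G)=\min\Big\{-\max_{k\notin G}x_k,\ \Delta_-\min_{k\in G}x_k+(1-\Delta_-)\min_{k\notin G}x_k\Big\},$$

which is $1$-Lipschitz in $\|\cdot\|_\infty$. Their Theorem 2(i) concerns a newcomer with scale at least $\beta_-$ and $s$ nonzero weights, each at least $\Delta_-$. Suppose every nonroot node of a dyadic tree has a probe with estimated margin at least $\vartheta_0$ and contrast error at most $\eta<\vartheta_0$. Then CS-Elicit recovers the support with probability $1-\delta$ from $O(s\log K\cdot b_*^{-2}\log(\log(2K)/(\Delta_-\delta)))$ questions, where $b_*=\sigma(\beta_-(\vartheta_0-\eta))-1/2$.

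**Corollary 1** (Complete pipeline)**.** *Let $\mathcal P$ and $\eta=C\nu\gamma$ be the pool and the bound in Theorem 1(ii). Suppose some dyadic tree has, at every nonroot node, a probe in $\mathcal P$ with true margin at least $\vartheta_*\ge4\eta$. Run Canvass, and then run CS-Elicit on any tree whose estimated margins are at least $\vartheta_*-\eta$. With probability at least $1-2\delta$, such a tree exists and the newcomer's support is recovered within the count above, with $b_*\ge\sigma(\beta_-\vartheta_*/2)-1/2$.*

*Proof.* By Theorem 1(ii) and the Lipschitz property, the tree in the hypothesis has estimated margins at least $\vartheta_*-\eta$. Apply the quoted theorem with $\vartheta_0=\vartheta_*-\eta$. □

Exact canonical group probes have $\vartheta_*=\gamma\Delta_-/2$. For these, $\nu=c\Delta_-$ suffices, and the population is asked $\widetilde O(b^{-2}[(N+K^2)/\Delta_-^2+Kd])$ questions in total.

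## 5 CONCLUSION

The specialists of a population can be found without learning the other users' rewards. At constant accuracy and noise, about $K$ long interviews and a polylogarithmic number of questions per user suffice. The saving requires that answers from some users shape the questions put to others.

The result has three limits. First, it assumes synthesized contrasts and well specified features. The contrasts are bounded in factor coordinates but can be long in feature space, and the term $K^2/\nu^2$ relies on that freedom. Second, we do not know whether the unanimous comparison can be removed. Third, the constants were chosen for a short proof and are far from practical, and we report no experiments.

## A MEASUREMENT PRELIMINARIES

For the analysis of Algorithm 1, let inadmissible questions also be answered according to (1). Each reading, and each use of a concentration inequality, will fail with conditional probability $O(e^{-20L})$. By the counts proved below, a run makes at most $Ce^{10L}$ such steps before its first failure. Since $e^{-L}\le\nu\delta$, none fails with probability at least $1-\delta/2$ when $\nu_0$ is small. "With high probability" refers to this accounting. Median elimination is charged the remaining $\delta/2$.

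Take $\nu_0\le\omega\epsilon/50$. By (2), we may fix for each $k$ a user $i_k^*$ with

$$1-p_{i_k^*k}\le\nu/\omega\le\epsilon/50.\tag{3}$$

Write $\|\cdot\|_{1\to1}$ for the maximum absolute column sum.

**Lemma 3** (Nearly pure bases)**.** *If the columns of $R\in\mathbb R^{K\times K}$ lie in $\Delta_{K-1}$ and every $R_{kk}\ge49/50$, then $\|R^{-1}-I\|_{1\to1}\le1/24$. Consequently, $\max_k|v_k|_M\le\frac{25}{24}\max_i|u_i|_M$ for every $M$.*

*Proof.* We have $\|R-I\|_{1\to1}\le1/25$. Summing the Neumann series gives the first claim, as in Anonymous (2026, Proposition 3). For the second, let $R$ have columns $p_{i_k^*}$, so that $V=[u_{i_1^*}\cdots u_{i_K^*}]R^{-1}$. □

*Proof of Lemma 1.* For $t\in[-1,1]$, consider $z=(\omega\gamma g-tz_0)/2$. Safety gives $|\langle\theta_k,g\rangle|\le1/\omega$, so $z$ is admissible. Its logit is

$$\lambda_i(\langle u_i,g\rangle-t),\qquad\lambda_i=\beta_i\langle\Theta a_i,z_0\rangle/2\ge\omega\beta_-\gamma/2.$$

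This identity holds for every $g$ and proves the last claim. For safe $g$, the gap $h=|\langle u_i,g\rangle-t|$ is at most $2$. By concavity of $\sigma$ on $[0,\infty)$, the answer reports the correct side of $t$ with probability at least $1/2+bh/2$.

Start with the interval $[-1,1]$. While its length exceeds $\epsilon'$, ask repeatedly at its midpoint. Delete the bottom quarter if most answers are positive, and the top quarter otherwise. Return the final midpoint.

Number the stages backward, so that stage $j\ge1$ has length $\ell_j>\epsilon'(4/3)^{j-1}$. Use $\lceil32(b\ell_j)^{-2}\log(2^j/\delta')\rceil$ questions at that stage. The target can be deleted only if $h\ge\ell_j/4$ and the vote is wrong. By Hoeffding's inequality, this has probability at most $2^{-j}\delta'$. Summing the probabilities and the costs over $j$ proves the lemma. □

*Proof of Lemma 2.* (a) By Lemma 3, each $\langle v_k,M^{-1/2}\xi\rangle$ is a centered Gaussian with standard deviation at most $44$. Hence $M^{-1/2}\xi/\Lambda$ is safe with high probability, and Lemma 1 applies.

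(b) Put $w=M^{-1/2}u_i$, so $\|w\|\le42$. By chi-square concentration, the root mean square of the values $\langle w,\xi_t\rangle$ is within $1/2$ of $\|w\|$. Reading errors change it by at most $\epsilon$.

(c) Write $\xi_t=\chi_tw/\|w\|+\xi_t^\perp$ with $\xi_t^\perp\perp w$. By Lemma 1, the law of $y_t$ depends on $\xi_t$ only through $\chi_t$. Let $\mathcal G$ be generated by the past and all pairs $(\chi_t,y_t)$. Given $\mathcal G$, the vectors $\xi_t^\perp$ are independent standard Gaussians on $w^\perp$. The decomposition holds with

$$\alpha=\frac{1}{m\|w\|}\sum_ty_t\chi_t,\qquad\zeta=\frac1m\sum_ty_t\xi_t^\perp,\qquad\operatorname{Cov}(\zeta\mid\mathcal G)\preceq\frac{\sum_ty_t^2}{m^2}I.$$

With high probability, $|m^{-1}\sum_t\chi_t^2-1|\le1/4$ and $|y_t-\|w\|\chi_t|\le\epsilon$ for all $t$. Then $|\alpha-1|\le1/4+20\epsilon\sqrt{5/4}\le1/2$ and $\sum_ty_t^2\le Cm$. □

## B PROOF OF EXTRACTION

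### B.1 The halving argument

Fix a round that starts with $|J|\le K$ and $D$ missing factors. For each factor $k$ that is not missing, choose a *representative* $j(k)\in J$ with $p_{j(k)k}\ge49/50$. The representatives are distinct. Let column $k$ of $R$ be $p_{j(k)}$ if $k$ has a representative, and $e_k$ otherwise. By Lemma 3,

$$\|R^{-1}p\|_1\le25/24\qquad\text{for all }p\in\Delta_{K-1}.\tag{4}$$

The matrix $R$ is used only in the analysis.

**Lemma 4** (One sweep)**.** *Suppose a sweep starts from a matrix $M_{\rm old}$ that covers at level $21$. With high probability, its second pass makes at most $6D$ interviews and its output $M_{\rm new}$ covers at level $21$. Moreover, if $H$ is the set of interviewed users,*

$$M_{\rm new}\preceq\tfrac12M_{\rm old}+8\sum_{i\in H}u_iu_i^\top.\tag{5}$$

*Proof.* Every matrix in the sweep dominates $M^\circ=M_{\rm old}/4$, so it covers at level $42$. An interviewed user has $|u_i|_{M^\circ}\ge|u_i|_M>1$. Thus Lemma 2 applies throughout.

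*Step 1 (interview errors).* Let $Z$ have as columns the errors $\zeta_j$ of the first $8d$ interviews. Use a zero column if the interview does not occur or if its covariance bound, which is a $\mathcal G$-measurable event, fails. For fixed unit vectors $x\in\mathbb R^d$ and $x'\in\mathbb R^{8d}$, successive conditioning gives

$$\mathbb E\exp(t\,x^\top Zx')\le\exp(Ct^2/m).$$

Take $1/4$-nets of the two spheres. They contain at most $9^{9d}$ pairs, and $\|Z\|$ is at most twice the maximum of $x^\top Zx'$ over these pairs. Since $m\ge C(d+L)$, a union bound gives $\|Z\|\le1/4$ with high probability. Step 3 will show that there are fewer than $8d$ interviews.

*Step 2 (covering).* After the update for user $i$, we have $|\hat u|_M\le1$ and $|(M^\circ)^{1/2}\zeta|_M\le\|\zeta\|\le1/4$. Since $\alpha\ge1/2$, it follows that $|u_i|_M\le3$. A user who is not interviewed has norm at most the threshold plus one.

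Norms only decrease during the sweep. Hence all members of $J$ have norm at most $3$ after the first pass, and none is interviewed in the second. All users have norm at most $21$ at the end.

*Step 3 (counting).* Let $M'$ be the matrix after the first pass, and let $P=\operatorname{span}\{v_k:k\text{ missing}\}$, which has dimension $D$. For a user interviewed in the second pass, write

$$u_i=\sum_{k\text{ not missing}}(R^{-1}p_i)_k\,u_{j(k)}+x,\qquad x\in P.$$

By (4) and Step 2, the sum has norm at most $4$ under $M'$ and under every later matrix. Therefore $|x|_{M'}\le46$. Also, $|x|_M>19-4=15$ just before the update, and $|x|_M\le3+4=7$ just after it. In particular, no such interview occurs when $D=0$.

For $D\ge1$, consider the quadratic form on $P$ given by

$$q_M(\cdot)=|\cdot|_M^2+46^{-2}|\cdot|_{M'}^2.$$

The update does not increase this form anywhere. At $x$, it reduces the value from more than $225$ to at most $50$. Thus all generalized eigenvalues of the new form relative to the old are at most $1$, and one is below $1/4$. The determinant falls by a factor of at least $4$.

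In a basis of $P$ that is orthonormal for $|\cdot|_{M'}$, the determinant starts at $(1+46^{-2})^D$ and never falls below $46^{-2D}$. The second pass therefore makes at most $D\log_42117\le6D$ interviews. The total is at most $7K<8d$.

*Step 4 (the upper bound).* Each interview satisfies

$$\hat u\hat u^\top\preceq8u_iu_i^\top+2(M^\circ)^{1/2}\zeta\zeta^\top(M^\circ)^{1/2}.$$

Summing and using $ZZ^\top\preceq I/16$ gives $M_{\rm new}\preceq\frac98M^\circ+8\sum_{i\in H}u_iu_i^\top$, which implies (5). □

The initial matrix $I$ covers at level $1$, so Lemma 4 applies to every sweep. If $H_t$ is the set interviewed in sweep $t$, the final matrix of the round satisfies

$$M\preceq2^{-T}I+8\sum_{t=1}^T2^{t-T}\sum_{i\in H_t}u_iu_i^\top.\tag{6}$$

Define $g_k=V(V^\top V)^{-1}R^{-\top}e_k$. Then

$$\langle Vp,g_k\rangle=(R^{-1}p)_k,\qquad\|g_k\|\le2\sqrt K\kappa/\omega.$$

Choose the constant in $T$ so that $2^T\ge\max\{4K\kappa^2/\omega^2,e^{2L}\}$. Call factor $k$ *visible* if $g_k^\top Mg_k\le17^2$.

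**Lemma 5** (Most factors are visible)**.** *At most $D/2$ of the $K$ factors are not visible.*

*Proof.* Evaluate (6) at $g_k$. The ridge contributes at most $1$. Since $\langle u_{j(l)},g_k\rangle=\mathbf 1_{k=l}$, all representatives together contribute at most $16$. Let $X_k$ be the contribution of the other users.

Each $H_t$ contains at most $7D$ other users: at most $|J|-(K-D)\le D$ from the first pass and $6D$ from the second. By (4), each satisfies $\sum_k\langle u_i,g_k\rangle^2\le(25/24)^2$. Hence

$$\sum_kX_k\le16\cdot7D\cdot(25/24)^2\le128D.$$

A factor that is not visible has $X_k>17^2-17>256$. There are at most $D/2$ such factors. □

**Lemma 6** (Selection finds every visible factor)**.** *With high probability, the new list has at most $K$ members. For each visible $k$, it contains a user $j$ with*

$$\|y_j-y_{i_k^*}\|\le2\rho,\qquad\|y_j-Sv_k\|\le3\rho,\qquad p_{jk}\ge49/50.$$

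*Proof.* Lemma 2(a) gives $\|y_i-Su_i\|\le\epsilon$ for all $i$. The vectors $M^{-1/2}v_l$ have length at most $22$ by Lemma 3. The vectors $M^{1/2}g_k$ have length at most $17$ for visible $k$. All are fixed before $\Xi$ is drawn. By chi-square concentration applied to their sums and differences, $\Xi$ preserves their inner products to within $1/24$ with high probability.

Put $h_k=\Xi M^{1/2}g_k$. Since $\langle g_k,v_l\rangle=(R^{-1})_{kl}$, Lemma 3 gives, for all $l$ and all visible $k$,

$$\|Sv_l\|\le25,\qquad\|h_k\|\le20,\qquad|\langle h_k,Sv_l\rangle-\mathbf 1_{k=l}|\le1/12.\tag{7}$$

For $p\in\Delta_{K-1}$, it follows that $\langle h_k,Sv_k-SVp\rangle\ge\frac56(1-p_k)$. Therefore

$$\frac{1-p_k}{24}\le\|SVp-Sv_k\|\le50(1-p_k).\tag{8}$$

The lower bound holds for visible $k$ and the upper bound for all $k$. In particular, (3) gives $\|y_{i_k^*}-Sv_k\|\le2\epsilon$ for all $k$.

Every $y_i$ is within $3\epsilon$ of $\sum_kp_{ik}y_{i_k^*}$. A loner must therefore lie within $\rho$ of some $y_{i_k^*}$. Two selected loners cannot both lie within $\rho$ of the same point, so the list has at most $K$ members.

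Now let $k$ be visible. If $\|y_j-y_{i_k^*}\|>\rho$, the upper bound in (8) gives $1-p_{jk}>(\rho-3\epsilon)/50$. This inequality is preserved under convex combinations. By the lower bound in (8), the hull of all such $y_j$ has distance at least

$$\frac{\rho-3\epsilon}{1200}-3\epsilon>3\epsilon$$

from $y_{i_k^*}$. Thus $i_k^*$ is a loner. By maximality, some selected $j$ has $\|y_j-y_{i_k^*}\|\le2\rho$. Both $y_j$ and $Su_j$ are then within $3\rho$ of $Sv_k$, and (8) gives $1-p_{jk}\le72\rho<1/50$. □

*Proof of Proposition 1.* Lemma 4 bounds the interviews. Lemma 6 bounds the size of the new list and shows that it misses no visible factor. Lemma 5 then gives the claim. □

### B.2 Refinement and estimation

*Proof of Theorem 1.* Initially $D=K\le d$. By Proposition 1, the last round starts with $D=0$. In that round every factor is visible, so the final list has exactly $K$ members. Label them so that $j_k$ satisfies Lemma 6 for factor $k$.

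*Step 1 (groups and probes).* By (8), $\|Sv_k-Sv_l\|\ge1/24$ for $k\ne l$. Hence $y_{i_k^*}$ is within $2\rho$ of $y_{j_k}$ and at least $1/24-4\rho$ from every other $y_{j_l}$. So $i_k^*$ belongs to group $k$.

The vector $h_k$ in (7) satisfies the constraints on $\hat h_k$, because $1/12+60\rho<1/10$. Conversely, every feasible $\hat h_k$ satisfies $|\langle\hat h_k,Sv_l\rangle-\mathbf 1_{k=l}|\le1/10+60\rho<1/8$. Thus $\hat g_k$ is safe, and every user obeys

$$\tfrac38(1-p_{ik})\le\langle v_k-u_i,\hat g_k\rangle\le\tfrac58(1-p_{ik}).\tag{9}$$

*Step 2 (median elimination).* Let group $k$ have $N_k$ members. At stage $r\ge1$, measure each survivor along $\hat g_k$ with accuracy $\epsilon_r=(\nu/8)(3/4)^{r-1}$ and failure probability $\delta_r=2^{-r}\delta/(6K)$. Keep the upper half, rounded up, and stop when one user remains.

By Markov's inequality, with probability at least $1-3\delta_r$ the best survivor is measured accurately and fewer than half of the measurements are inaccurate. Then either the best survivor is kept, or some kept user has an accurate measurement at least as large. The best value thus falls by at most $2\epsilon_r$. Over all stages it falls by at most $\nu$, except with probability $\delta/(2K)$.

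Stage $r$ has at most $2^{2-r}N_k$ survivors. By Lemma 1, the cost for the group is at most

$$\frac{CN_k}{(b\nu)^2}\sum_{r\ge1}(8/9)^r\big(r+\log(K/\delta)\big)\le\frac{CN_k\log(K/\delta)}{(b\nu)^2}.$$

Comparing $i_k$ with $i_k^*$ in (9) gives $1-p_{i_kk}\le5\nu/\omega$. With (2), this proves (i).

*Step 3 (estimation).* Visibility and Lemma 3 give

$$|u_{i_k}|_M\ge\frac{\langle u_{i_k},g_k\rangle}{17}\ge\frac{49/50-1/24}{17}>\frac1{20}.$$

So Lemma 2(c) applies to the final interview. Write its result as $\alpha u_{i_k}+e$, where $e$ is conditionally Gaussian with covariance at most $(C/m)M$.

In the last round $|H_t|\le K$. Also $\|u_i\|\le1$, and $|\langle u_i,z\rangle|\le\gamma$ for admissible $z$. Hence (6) gives

$$\operatorname{tr}M\le17K,\qquad z^\top Mz\le17K\gamma^2\quad(z\in\mathcal P).$$

Since $m\ge CKL/\nu^2$, Gaussian tail bounds give $\|e\|\le\nu$ and $\max_{z\in\mathcal P}|\langle e,z\rangle|\le\nu\gamma$ with high probability.

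We have $u_{i_k}=\lambda\Theta a_{i_k}$ for some $\lambda\in[\omega,1]$. The result of the interview is therefore a positive multiple of

$$\tilde\theta_k=\theta_k+\Theta(a_{i_k}-e_k)+e/(\alpha\lambda).$$

By (i), $\|a_{i_k}-e_k\|_1\le C\nu$. Thus $\|\tilde\theta_k-\theta_k\|\le C\nu$ and $|\langle\tilde\theta_k-\theta_k,z\rangle|\le C\nu\gamma$ on $\mathcal P$. Normalization multiplies $\tilde\theta_k$ by $1+O(\nu)$, which proves (ii).

*Step 4 (cost).* There are $O(L^2)$ sweeps in all. Each makes at most $2N$ screens of $O(L)$ readings and at most $7K$ interviews of $O(d+L)$ readings. The sketches add $O(NL^2)$ readings, and the final interviews add $O(K^2L/\nu^2)$. Each reading costs $O(L^2/b^2)$ comparisons. Adding the cost of median elimination proves (iii). Admissibility follows from Lemma 2(a) and the safety of each $\hat g_k$. □

## C PROOF OF THE LOWER BOUNDS

Write $\beta=\beta_-$. Since $\beta\gamma\le1$, we have $b\asymp\beta\gamma$. All instances use $z_0=\gamma(e_1+\dots+e_K)$. We describe a user by the reward vector $\beta_i\Theta a_i$, and let $Q_i$ count the questions put to user $i$. Since $\sigma'\le1/4$,

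$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(x))\,\|\,\mathrm{Ber}(\sigma(x'))\big)\le(x-x')^2/8.\tag{10}$$

In each construction, the first $K$ rows of $\Theta$ have the form $(I+E)\Gamma$. Here $E^2=0$, $\|E\|\le\sqrt K$, and $\Gamma$ is diagonal with entries at least $1/\sqrt2$. The inverse of this block has norm at most $\sqrt2(1+\sqrt K)\le3\sqrt K$, as Assumption 1 requires.

*Proof of Theorem 2(i).* We prove the three terms separately.

*The term $N\log K/\nu^2$.* Put $t=3\nu$. Form $K-1$ blocks of $\lfloor(N-1)/(K-1)\rfloor$ users each. They contain at least $N/4$ users in total. All remaining users, of whom there is at least one, have reward $\beta e_K$.

An instance is a set $A$ of users from distinct blocks. A user in block $k$ has reward $\beta(e_k-te_K)$ if they belong to $A$, and $\beta e_k$ otherwise. The factor $\theta_k$ is $(e_k-te_K)/\sqrt{1+t^2}$ if block $k$ meets $A$, and $e_k$ otherwise, with $\theta_K=e_K$. In the first case $e_k=\sqrt{1+t^2}\,\theta_k+t\theta_K$. Thus the population is anchored and all scales are at least $\beta$. Assumption 3 holds because $(1-t)/\sqrt{1+t^2}\ge1/2$.

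The two versions of $\theta_k$ are more than $2\nu$ apart, so a successful output determines which blocks meet $A$. A contrast with $|z_K|>\gamma$ is inadmissible in every instance, so we may assume that none is used.

Let $P_A$ be the law of the run, and take $|A|=r=\lceil(K-1)/2\rceil$. For $i\in A$, let $\mathcal E_i$ be the event that the output is correct for $A\setminus\{i\}$. Then $P_{A\setminus\{i\}}(\mathcal E_i)\ge2/3$. These events are disjoint from one another and from success for $A$, so $\sum_{i\in A}P_A(\mathcal E_i)\le1/3$. Data processing and Jensen's inequality give

$$\frac1r\sum_{i\in A}\mathrm{KL}(P_{A\setminus\{i\}}\|P_A)\ge\tfrac23\log(3r)-\log2\ge c\log K.$$

By (10) and the chain rule, the term for $i$ is at most $(\beta\gamma t)^2\,\mathbb E_{A\setminus\{i\}}[Q_i]/8$.

Now choose $A$ uniformly and $i$ uniformly in $A$. Given $A\setminus\{i\}$, the user $i$ is uniform over the unoccupied blocks, which contain at least $N/8$ users. The average of $\mathbb E_{A\setminus\{i\}}[Q_i]$ is therefore at most $8Q/N$. Hence $Q\ge cN\log K/(\beta\gamma\nu)^2$.

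*The term $K^2/\nu^2$.* The previous bound suffices for $K\le3$. Otherwise put $K_1=\lfloor K/2\rfloor$, $K_2=\lfloor K/4\rfloor$, and $t=10\nu$. For $l\le K_2$, let $q_l=e_{K_1+2l-1}-e_{K_1+2l}$. Given signs $s\in\{\pm1\}^{K_1\times K_2}$, give user $k\le K_1$ the reward

$$\beta\Big(e_k+\frac{t}{\sqrt{2K_2}}\sum_ls_{kl}q_l\Big),$$

and let $\theta_k$ be its normalization. For $K_1<k\le K$, let $\theta_k=e_k$ and give user $k$ the reward $\beta e_k$. All further users have reward $\beta e_K$. Assumption 3 holds because $q_l\perp z_0$ and $t\le1$. Admissibility forces $|\langle q_l,z\rangle|\le2\gamma$ in every instance, so we may assume this of all questions.

For $k\le K_1$, let $\hat\theta_k$ be the output vector with the largest $k$-th coordinate. On success, this is the vector matched to $\theta_k$. Estimate $s_{kl}$ by the sign of $\langle\hat\theta_k,q_l\rangle$. Each wrong sign contributes at least $t^2/(2K_2)$ to the squared error. A successful run thus gets at most a fraction $1/50$ of the signs wrong, and the average error probability is below $1/3+1/50<3/8$.

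Let $s^{kl}$ be $s$ with one sign flipped. Averaged over $s,k,l$, the total variation distance between $P_s$ and $P_{s^{kl}}$ must exceed $1/4$. By Pinsker's and Jensen's inequalities, their average divergence is at least $1/8$. On the other hand, (10) gives

$$\mathrm{KL}(P_s\|P_{s^{kl}})\le(\beta\gamma t)^2\,\mathbb E_s[Q_k]/K_2.$$

Averaging over $k$ yields $Q\ge K_1K_2/(8(\beta\gamma t)^2)$.

*The term $Kd$.* The previous bound suffices for $d<2K$. Otherwise, let $W$ be a $1/2$-separated set of unit vectors in the last $d-K$ coordinates. A standard sphere packing gives $|W|\ge\max\{4,e^{cd}\}$. Put $\theta_k=(e_k+w_k)/\sqrt2$ with independent uniform $w_k\in W$. Make every user a specialist of scale $\beta$, with every factor represented. A successful output determines all the $w_k$.

Clip every logit to $[-\beta\gamma,\beta\gamma]$. This changes only answers to inadmissible questions, so it does not change the probability of success. By (10) with $x'=0$, each answer now carries at most $(\beta\gamma)^2/8$ nats about the instance, given the past. Fano's inequality gives

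$$Q(\beta\gamma)^2/8\ge\tfrac23K\log|W|-\log2\ge cKd.\qquad\square$$

*Proof of Theorem 2(ii).* By (i), we may assume $N\ge2K$ and $d\ge5$. Let $W$ be a $1/2$-separated set of at least $\max\{4,e^{cd}\}$ unit vectors orthogonal to $e_1$, $e_2$, and $z_0$. Put $\theta_k=(e_k+w_k)/\sqrt2$ for $k=1,2$, with independent uniform $w_k\in W$, and $\theta_k=e_k$ for $k\ge3$. Clip the logits as above.

Give each factor $k\ge3$ one fixed specialist. Among the remaining $N'>N/2$ users, choose one user $i^\circ$ uniformly, and choose $k^\circ\in\{1,2\}$ uniformly. Give $i^\circ$ the reward $\beta\theta_{k^\circ}$, and give the other $N'-1$ users the reward $\beta\theta_{3-k^\circ}$.

The reward of each of these $N'$ users has the same law whether or not that user is $i^\circ$. In an isolated protocol, the expected number of questions put to that user is therefore also the same in both cases. Hence $\mathbb E[Q_{i^\circ}]\le Q/N'$.

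Condition on the shared randomness, $i^\circ$, $k^\circ$, and $w_{3-k^\circ}$. The other users' answers are then independent of $w_{k^\circ}$ and of the answers of $i^\circ$. By the chain rule, the conditional mutual information between $w_{k^\circ}$ and all answers is at most $(\beta\gamma)^2\,\mathbb E[Q_{i^\circ}]/8$. A successful output determines $w_{k^\circ}$, so Fano's inequality gives

$$\frac{(\beta\gamma)^2Q}{8N'}\ge\tfrac23\log|W|-\log2\ge cd.\qquad\square$$
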